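# Best and Worst Noise Correlations for Private Authentication with Physical Identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Key agreement with a hidden finite-alphabet identifier is considered when the encoder and decoder measurement channels are each fixed and memoryless, while their noises may be correlated in any way, also across symbols. The key-leakage-storage region for the best correlation is given in single-letter form. It can exceed the regions of all memoryless broadcast channels (BCs) with the same marginals, and its largest key rate is the shared information of Bertschinger et al. plus the smaller noise entropy. The region that a randomized encoder can guarantee for all correlations is shown to be the intersection of the known inner bounds for memoryless BCs. For a uniform binary identifier and binary symmetric channels with positive crossover probabilities summing to less than 1/2, deterministic key generation guarantees strictly less.

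## I. Introduction

A physical unclonable function (PUF) lets a device regenerate a key from its own manufacturing variations. Since measurements are noisy, an encoder publishes helper data, which a decoder combines with a second measurement [2]. The key is either extracted from the first measurement, in the *generated-secret* (GS) model, or supplied externally, in the *chosen-secret* (CS) model. One seeks a large key rate, little leakage about the identifier, and little storage [3], [4].

Günlü, Schaefer, and Kramer [1] allow the two measurements to have correlated noise by modeling them as the outputs of a memoryless BC. They give an inner bound and prove it tight for degraded and less-noisy BCs. The extensions in [5], [6] also assume a known memoryless BC. For uncertain statistics, compound memoryless models lead to multi-letter formulas [7] or, for discrete identifiers, to inner and outer bounds [8].

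Two channels that are each memoryless need not be jointly memoryless. We therefore fix only the two marginal channels, on finite alphabets, and ask how far noise correlation can move the rates of [1]. We prove three results.

1. We give single-letter bounds on key rate, privacy leakage, and storage that no correlation can beat, and we construct correlations that approach them (Theorem 1). In a binary example, they reach key rate 0.677 with leakage rate 0.037. The best memoryless BC reaches 0.531 with leakage rate 0.183.
2. If the encoder has local randomness, then one code can work for all correlations. Neither memory nor ignorance of the correlation costs anything beyond the restrictions imposed by the individual memoryless BCs (Theorem 2).
3. Randomization does not improve the regions in [1], but it is needed here. We prove this for the GS model with a uniform binary identifier and binary symmetric channels (BSCs) whose crossover probabilities are positive and sum to less than 1/2 (Theorem 3).

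For a constant identifier, the largest key rate in Theorem 1 reduces to the asymptotic maximum-information coupling of Yu and Tan [9]. In general it is determined by the shared information of [10]. The complementary unique information is known to bound one-way key rates from above [11], whereas here the decomposition gives a key rate exactly. Our constructions use Cuff's soft covering and likelihood encoder [13] and Ahlswede's elimination technique [14].

Section II defines the problem, and Section III recalls the bound of [1]. Section IV states the results, and Section V evaluates an example. Sections VI and VII contain the achievability proofs and the converses.

## II. Problem Definitions

Logarithms have base 2, $[t]^+=\max\{0,t\}$, $H_b$ is the binary entropy function, and $\|\cdot\|$ is total variation distance. Fix an identifier law $P_X$, an encoder channel $P_{\widetilde X|X}$, and a decoder channel $P_{Y|X}$. All alphabets are finite, and all letters have positive probability.

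**Definition 1.** A *coupling* of length $n$ is a law of $(X^n,\widetilde X^n,Y^n)$ with $(X^n,\widetilde X^n)\sim P_{X\widetilde X}^n$ and $(X^n,Y^n)\sim P_{XY}^n$. The set of these couplings is $\mathcal Q_n$. ◊

The BCs of [1] correspond to the products $Q^n$ with $Q\in\mathcal Q_1$.

A GS encoder maps $\widetilde X^n$ to a key $S\in\mathcal S$ and helper data $W\in\mathcal W$. A CS encoder maps $(\widetilde X^n,S)$ to $W$, where $S$ is uniform and independent of $(X^n,\widetilde X^n,Y^n)$. Unless called deterministic, encoders may use independent local randomness. The decoder computes $\hat S$ from $(W,Y^n)$. The constraints are

$$
\begin{aligned}
&\Pr[\hat S\ne S]\le\delta &&\text{(reliability)} &&(1)\\
&I(S;W)\le\delta &&\text{(strong secrecy)} &&(2)\\
&I(X^n;W)\le n(R_\ell+\delta) &&\text{(privacy)} &&(3)\\
&n(R_s-\delta)\le H(S)\le\log|\mathcal S|\le n(R_s+\delta) &&\text{(uniformity)} &&(4)\\
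&\log|\mathcal W|\le n(R_w+\delta) &&\text{(storage)}. &&(5)
\end{aligned}
$$

Only (1) depends on the coupling.

**Definition 2.** A nonnegative tuple $(R_s,R_\ell,R_w)$ lies in the *best-case region* $\mathcal C^+_{\rm gs}$ if, for every $\delta>0$, some GS code of some length $n$ satisfies (1)–(5) for at least one coupling in $\mathcal Q_n$. It lies in the *worst-case region* $\mathcal C^-_{\rm gs}$ if the code satisfies them for every coupling in $\mathcal Q_n$. The regions $\mathcal C^\pm_{\rm cs}$ are defined likewise. ◊

## III. The Memoryless Inner Bound

For $Q\in\mathcal Q_1$, let $\mathcal R(Q)$ be the union, over $U-\widetilde X-(X,Y)$, of the tuples with

$$
0\le R_s\le I(U;Y),\quad R_\ell\ge[I(U;X)-I(U;Y)]^+,\quad R_w\ge I(U;\widetilde X)-I(U;Y). \tag{6}
$$

One may take $|\mathcal U|\le|\widetilde{\mathcal X}|+2$, so this set is closed. For any region $\mathcal R$, write

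$$\mathcal R^\uparrow=\{(R_s,R_\ell,R_w+R_s):(R_s,R_\ell,R_w)\in\mathcal R\}.$$

**Proposition 1** ([1, Theorem 1]). *For a known memoryless source with law $Q$ on any finite alphabets, $\mathcal R(Q)$ is achievable in the GS model and $\mathcal R(Q)^\uparrow$ is achievable in the CS model.*

The CS storage bound is written in [1] as $R_w\ge I(U;\widetilde X)$. The form above follows by erasing $U$ independently with probability $1-R_s/I(U;Y)$.

## IV. Rate Regions

Denote the smaller noise entropy by

$$c=\min\{H(\widetilde X|X),\,H(Y|X)\}.$$

Call a law $P_{UX\widetilde XY}$ *admissible* if

$$P_{X\widetilde XY}\in\mathcal Q_1,\qquad U-\widetilde X-X,\qquad I(U;Y|X)\le c.$$

The Markov chain $U-\widetilde X-Y$ is not required.

**Theorem 1** (Best Case). *The region $\mathcal C^+_{\rm gs}$ is the union, over admissible laws, of the tuples with*

$$
\begin{aligned}
0\le R_s&\le c+I(U;X)-I(U;X|Y), &&(7)\\
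R_\ell&\ge[I(U;X|Y)-c]^+, &&(8)\\
R_w&\ge I(U;X|Y)+[I(U;\widetilde X|X)-c]^+. &&(9)
\end{aligned}
$$

*It suffices to take $|\mathcal U|\le|\widetilde{\mathcal X}|+|\mathcal X||\mathcal Y|+2$. Moreover, $\mathcal C^+_{\rm cs}=(\mathcal C^+_{\rm gs})^\uparrow$.*

The *shared information* [10] of the two measurements about $X$ is

$$\mathrm{SI}=I(X;Y)-\min_{Q\in\mathcal Q_1}I_Q(X;Y|\widetilde X).$$

**Corollary 1.** *The largest key rate in $\mathcal C^+_{\rm gs}$ is $c+\mathrm{SI}$. At $R_w=0$, it is $c+\max I(U;X)$, where the maximum is over admissible laws with $U-Y-X$ and $I(U;\widetilde X|X)\le c$.*

Without the two constraints involving $c$, the last maximum is Kolchinsky's redundancy [12].

**Remark 1.** A memoryless BC has key capacity [2]

$$I_Q(\widetilde X;Y)=I(X;Y)-I_Q(X;Y|\widetilde X)+I_Q(\widetilde X;Y|X).$$

This equals $c+\mathrm{SI}$ if and only if $Q$ attains SI and, given $X$, one measurement determines the other. If no such $Q$ exists, memory in the correlation strictly increases the key capacity.

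**Theorem 2** (Worst Case). *For encoders with local randomness,*

$$\mathcal C^-_{\rm gs}=\bigcap_{Q\in\mathcal Q_1}\mathcal R(Q),\qquad \mathcal C^-_{\rm cs}=(\mathcal C^-_{\rm gs})^\uparrow.$$

**Theorem 3** (Deterministic Encoders). *Let $X$ be a uniform bit, and let the encoder and decoder channels be BSC$(p_{\rm e})$ and BSC$(p_{\rm d})$. Suppose $p_{\rm e},p_{\rm d}>0$ and $\rho=1-2p_{\rm e}-2p_{\rm d}>0$. There is an $\eta<\rho^2$ such that every tuple achievable in the worst case by deterministic GS encoders satisfies*

$$R_s\le\eta\,(R_s+R_w).$$

*In contrast, $\mathcal C^-_{\rm gs}$ contains tuples with $R_s/(R_s+R_w)$ arbitrarily close to $\rho^2$.*

**Remark 2.** We do not optimize $\eta$ or determine the deterministic region. The couplings constructed for Theorem 1 have long memory and are matched to the encoder. They show what the marginal statistics permit, and we do not claim that a particular circuit realizes them.

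## V. Example

Let $X$ be a uniform bit. We take the crossover probabilities $p_{\rm e}=0.05$ and $p_{\rm d}=0.15$ from [1], with one decoder measurement. Under any $Q\in\mathcal Q_1$, both measurements are uniform, so they are related by a BSC. Its crossover probability ranges over $[0.10,0.20]$.

Here $c=H_b(0.05)$. Some coupling satisfies $X-\widetilde X-Y$, so $\mathrm{SI}=1-H_b(0.15)$. Choosing $U=\widetilde X$ gives the following GS tuples, each with the largest possible key rate for its row.

| Noise correlation | $R_s$ | $R_\ell$ | $R_w$ |
|---|---|---|---|
| Worst case (Theorem 2) | 0.278 | 0.436 | 0.722 |
| Independent noises | 0.309 | 0.404 | 0.691 |
| Best memoryless BC | 0.531 | 0.183 | 0.469 |
| Best case (Theorem 1) | 0.677 | 0.037 | 0.323 |

The difference is greater at zero storage rate. Every memoryless BC satisfies $I(U;Y)\le0.64\,I(U;\widetilde X)$, so its key rate is then zero by Section VII-B. The best-case key rate is

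$$1-H_b(\beta)\approx0.523,$$

where $\beta\approx0.1025$ solves $H_b(0.15+0.7\beta)-H_b(\beta)=c$.

To attain this value in Corollary 1, pass $Y$ through a BSC$(\beta)$ to obtain $U$. The channel from $X$ to $U$ is a degraded version of the encoder channel, so $\widetilde X$ can be adjoined with $U-\widetilde X-X$.

For optimality, write $H(Y|U)=H_b(\beta')$ with $\beta'\le1/2$. Mrs. Gerber's lemma [17] gives $H(X|U)\ge H_b(0.15+0.7\beta')$. The constraint $H(X|U)-H(Y|U)=I(U;Y|X)\le c$ then forces $\beta'\ge\beta$. Hence $c+I(U;X)\le1-H_b(\beta)$.

## VI. Achievability Proofs

We use the following form of soft covering [13, Theorem VII.1].

**Lemma 1.** *Let $(A,B,Z)$ be finite random variables. Draw $F(a)\sim P_{B|A=a}$ independently for each $a$, and set*

$$P_Z^F=\sum_aP_A(a)P_{Z|AB}(\cdot|a,F(a)).$$

*For any distribution $\pi$, define the load $\Lambda=P_A(A)P_{Z|AB}(Z|A,B)/\pi(Z)$. Then, for $\gamma>0$,*

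$$\mathbb E\|P_Z^F-P_Z\|\le\Pr[\Lambda>\gamma^2]+\gamma+\tfrac12\sqrt\gamma .$$

*Proof.* Call $(a,b,z)$ light if $P_A(a)P_{Z|AB}(z|a,b)\le\gamma P_Z(z)$. The light part of $P_Z^F(z)$ is a sum of independent terms in $[0,\gamma P_Z(z)]$ with total mean at most $P_Z(z)$. Its variance is at most $\gamma P_Z(z)^2$, so the light parts contribute at most $\sqrt\gamma/2$.

The other triples contribute at most their probability. This is at most $\Pr[\Lambda>\gamma^2]+\gamma$, because $\Pr[P_Z(Z)<\gamma\pi(Z)]\le\gamma$. ∎

For blocks of length $m$, the expected distance thus vanishes if $\frac1m\log\Lambda$ is asymptotically bounded above, in probability, by a negative constant. We call such a bound the *load exponent*. We take $\pi=P_Z$ unless stated otherwise.

### A. Proof for Theorem 1

Fix an admissible law. If $c=0$, then $U-X-Y$ holds and (7)–(9) reduce to (6) for independent noises. Proposition 1 then applies.

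Suppose $c>0$. By erasing $U$ with an arbitrarily small probability, we may assume $I(U;Y|X)<c$ and $I(U;\widetilde X|X)<H(\widetilde X|X)$. Choose $e$ and $b$ with

$$I(U;Y|X)<e<c,\qquad \max\{e,I(U;\widetilde X|X)\}<b<H(\widetilde X|X), \tag{10}$$

and put

$$a=I(U;X),\qquad d=I(U;X|Y),\qquad r=H(Y)+d-a-e.$$

Note that $r-I(X;Y|U)=H(Y|X)-e>0$. We construct a quantizer of $\widetilde X^m$ and a coupling under which each quantizer output leaves essentially only $2^{mr}$ possibilities for $Y^m$.

*Step 1: Codebook.* Let $M$ be uniform on $\lceil2^{m(a+b)}\rceil$ values, and draw codewords $u^m(M)$ independently from $P_U^m$. Let $P_1$ be the law under which $(X^m,\widetilde X^m,Y^m)$ is the output of $P^m_{X\widetilde XY|U}$ with input $u^m(M)$.

Apply Lemma 1 with $A=M$ and $B=U^m$. For $Z=\widetilde X^m$, the load exponent is $I(U;\widetilde X|X)-b$. For $Z=(X^m,Y^m)$, it is $I(U;Y|X)-b$. Both are negative by (10).

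Averaged over codebooks, $(u^m(M),X^m,\widetilde X^m,Y^m)$ is i.i.d. By Markov's inequality, we can therefore fix codebooks such that, under $P_1$:

- the laws of $\widetilde X^m$ and $(X^m,Y^m)$ are within $o(1)$ of $P^m_{\widetilde X}$ and $P^m_{XY}$;
- the joint type of the four sequences converges in probability to $P_{UX\widetilde XY}$.

*Step 2: Deterministic quantizer.* Under $P_1$, the sequence $X^m$ is obtained from $\widetilde X^m$ through $P^m_{X|\widetilde X}$, independently of $M$. Apply Lemma 1 to $P_1$ with $A=\widetilde X^m$, $B=M$, and $Z=(M,X^m)$.

By Step 1, $P_1(\widetilde X^m)\le2P^m_{\widetilde X}(\widetilde X^m)$ with probability tending to one. The load exponent is therefore

$$-H(X,\widetilde X)+a+b+H(X|U)=b-H(\widetilde X|X)<0.$$

Hence there is a function $f$ such that the law of $(f(\widetilde X^m),X^m)$ is within $o(1)$ of the $P_1$-law of $(M,X^m)$. By Step 1, this remains true when $(X^m,\widetilde X^m)\sim P^m_{X\widetilde X}$.

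*Step 3: Thinning the decoder measurements.* Adjoin to $P_1$ an independent index $K$, uniform on $\lceil2^{mr}\rceil$ values. Apply Lemma 1 with $A=(M,K)$ and $B=Y^m$.

For $Z=(M,X^m)$, the load exponent is $I(X;Y|U)-r<0$. For $Z=(X^m,Y^m)$ and $\pi=P^m_{XY}$, it is

$$H(X,Y)-H(X|U,Y)-a-b-r=e-b<0.$$

One function $g$ thus works for both choices of $Z$. Let $P_2$ be the law with $(M,K)$ uniform, $Y^m=g(M,K)$, and $X^m\sim P^m_{X|UY}(\cdot|u^m(M),Y^m)$. Its $(M,X^m)$-marginal is within $o(1)$ of that of $P_1$, and its $(X^m,Y^m)$-marginal is within $o(1)$ of $P^m_{XY}$.

*Step 4: Exact marginals.* Draw $(X^m,\widetilde X^m)\sim P^m_{X\widetilde X}$ and set $M=f(\widetilde X^m)$. Draw $\hat Y^m$ from the $P_2$-law of $Y^m$ given $(M,X^m)$, arbitrarily where this is undefined. By Steps 2 and 3, the law of $(M,X^m,\hat Y^m)$ is within $o(1)$ of the corresponding marginal of $P_2$.

Given $X^m$, use a maximal coupling to change $\hat Y^m$ into a sequence $Y^m$ with conditional law exactly $P^m_{Y|X}$. A change occurs with probability $o(1)$. This defines a coupling $Q\in\mathcal Q_m$.

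Under $P_1$ we have $H(X^m|M)=mH(X|U)+o(m)$, and under $P_2$ we have $H(Y^m|M)\le mr+1$. All alphabets have size $2^{O(m)}$, so a distance of $o(1)$ changes entropies by $o(m)$. Thus, under $Q$,

$$
\begin{aligned}
I(M;\widetilde X^m)&\le m(a+b)+1,\\
I(M;X^m)&=ma+o(m),\\
I(M;Y^m)&\ge m(H(Y)-r)-o(m)=m(a-d+e)-o(m).
\end{aligned}
$$

*Step 5: Coding over blocks.* Since $M=f(\widetilde X^m)$, the chain $M-\widetilde X^m-(X^m,Y^m)$ holds. Independent copies of $Q$ again form a coupling. Proposition 1, applied to $Q$ with auxiliary variable $M$, therefore achieves in the limit

$$R_s\le a-d+e,\qquad R_\ell\ge[d-e]^+,\qquad R_w\ge d+b-e,$$

and the corresponding CS tuples. Let $b$ decrease to its lower limit in (10), let $e$ increase to $c$, and let the erasure probability vanish. This gives (7)–(9). ∎

### B. Proof for Theorem 2

*Choice of test channel.* Fix a tuple in $\bigcap_Q\mathcal R(Q)$. For a finite test channel $P_{U|\widetilde X}$ and $Q\in\mathcal Q_1$, define

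$$G(U,Q)=I_Q(U;Y)-\max\{R_s,\ I(U;X)-R_\ell,\ I(U;\widetilde X)-R_w\}.$$

By (6), $\min_Q\sup_UG\ge0$. The function $G$ is continuous and convex on the compact convex set $\mathcal Q_1$. Time sharing between two test channels, with the choice included in $U$, gives at least the average of their values of $G$ for every $Q$. Under these conditions, Fan's minimax theorem [15] gives $\sup_U\min_QG\ge0$.

It thus suffices to fix $U$, set

$$J=\min_QI_Q(U;Y),\qquad \ell=[I(U;X)-J]^+,$$

and achieve $(J,\ell,I(U;\widetilde X)-J)$. Smaller key rates follow by discarding key bits. The case $J=0$ is trivial, so take $0<2\epsilon<J$.

*Random code.* Let $M=(S,W_1,W_2)$ consist of bit strings of lengths

$$\lceil n(J-2\epsilon)\rceil,\qquad\lceil n(\ell+3\epsilon)\rceil,\qquad\lceil n(I(U;\widetilde X)-J-\ell)\rceil.$$

Draw codewords $u^n(M)$ independently from $P_U^n$. In the *ideal law*, $M$ is uniform and $(X^n,\widetilde X^n)\sim P^n_{X\widetilde X|U}(\cdot|u^n(M))$. The encoder samples $M$ from its ideal posterior given $\widetilde X^n$. The decoder seeks the unique $s$ for which $u^n(s,W_1,W_2)$ and $Y^n$ have empirical mutual information at least $J-\epsilon$.

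Let $\Delta_1$ be the distance between the ideal and true laws of $\widetilde X^n$. Let $\Delta_2$ be the distance between the ideal law of $(W_2,X^n)$ and the product of a uniform law with $P_X^n$. The rate of $M$ is at least $I(U;\widetilde X)+\epsilon$, and that of $(S,W_1)$ is at least $I(U;X)+\epsilon$. Lemma 1 with $\gamma=2^{-n\epsilon/4}$ and a Chernoff bound show that $\mathbb E[\Delta_1+\Delta_2]$ decays exponentially.

*Reliability.* Fix $Q\in\mathcal Q_n$ independently of the codebook. Generate $(X^n,Y^n)$ from $\widetilde X^n$ according to $Q$ under both the ideal and true laws. Their distance remains $\Delta_1$.

Under the ideal law averaged over codebooks, $(X^n,\widetilde X^n,Y^n)\sim Q$, and $u^n(M)$ is obtained from $\widetilde X^n$ through an independent memoryless channel. By Chebyshev's inequality, the joint type $\hat P$ of the four sequences satisfies

$$\|\hat P_{X\widetilde X}-P_{X\widetilde X}\|+\|\hat P_{XY}-P_{XY}\|+\|\hat P-\hat P_{X\widetilde XY}P_{U|\widetilde X}\|\to0$$

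in probability, uniformly in $Q$. By compactness and continuity, the correct codeword passes the decoder's test with probability tending to one, again uniformly.

Each other codeword is independent of $Y^n$ and passes with probability at most $(n+1)^{|\mathcal U||\mathcal Y|}2^{-n(J-\epsilon)}$ [16]. By a union bound over $s$, the codebook-averaged error vanishes uniformly in $Q$.

*Elimination.* Draw $n^2$ independent codebooks. Each has a conditional error probability in $[0,1]$ for every pair $(\tilde x^n,y^n)$. By Hoeffding's inequality, the average over these codebooks exceeds its mean by at most $n^{-1/4}$ for all pairs simultaneously, except with probability

$$(|\widetilde{\mathcal X}||\mathcal Y|)^n\exp(-2n^{3/2})\to0.$$

Fix such a list for which the average of $\Delta_1+\Delta_2$ is also exponentially small. The encoder selects a uniform list index $L$ and stores $W=(L,W_1,W_2)$. The error now vanishes for all couplings, including those chosen with knowledge of the list.

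*Remaining constraints.* The pair $(S,W)$ is exponentially close to uniform, so $\log|\mathcal S|-H(S|W)\to0$. This gives (2) and (4). Similarly, $I(X^n;L,W_2)\to0$, so

$$I(X^n;W)\le n(\ell+3\epsilon)+1+o(1).$$

The storage rate tends to $I(U;\widetilde X)-J+3\epsilon$. Letting $\epsilon\to0$ proves the GS claim.

For the CS model, append the XOR of the chosen and generated keys, as in [1]. This adds $R_s$ to the storage rate and leaves the privacy leakage unchanged. The secrecy leakage is at most $\log|\mathcal S|-H(S|W)$, which vanishes. ∎

### C. Cardinality Bound for Theorem 1

Apply the support lemma [16] to the laws of $(X,\widetilde X,Y)$ given $U=u$. They range over the compact convex set on which the channel from $\widetilde X$ to $X$ is $P_{X|\widetilde X}$. Preserving $P_{\widetilde X}$, $P_{XY}$, $H(X|U)$, $H(\widetilde X|U)$, $H(Y|U)$, and $H(X,Y|U)$ requires at most $|\widetilde{\mathcal X}|+|\mathcal X||\mathcal Y|+2$ letters. These quantities determine $I(U;Y|X)$ and all terms in (7)–(9).

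## VII. Converses

Suppose a code satisfies (1)–(5) under some coupling. Put $M=(S,W)$, so that $M-\widetilde X^n-(X^n,Y^n)$. We have

$$H(S)=I(S;W)+I(S;Y^n|W)+H(S|W,Y^n).$$

By (2), (4), and Fano's inequality,

$$nR_s\le I(M;Y^n)+n\delta', \tag{11}$$

where $\delta'$ denotes a quantity that vanishes with $\delta$, uniformly in $n$. Also, $I(M;X^n)\le I(W;X^n)+H(S)$ and $I(M;\widetilde X^n)\le\log|\mathcal W|+H(S)$. Together with (11), these give

$$nR_\ell\ge I(M;X^n)-I(M;Y^n)-n\delta', \tag{12}$$

$$nR_w\ge I(M;\widetilde X^n)-I(M;Y^n)-n\delta'. \tag{13}$$

In the CS model, $I(M;\widetilde X^n)=I(W;\widetilde X^n|S)\le\log|\mathcal W|$. Thus (13) holds with $R_w-R_s$ in place of $R_w$, and it suffices to treat the GS bounds.

### A. Converse for Theorem 1 and Proof of Corollary 1

Define

$$na=I(M;X^n),\quad nb=I(M;\widetilde X^n|X^n),\quad nd=I(M;X^n|Y^n),\quad ne=I(M;Y^n|X^n).$$

Then $I(M;\widetilde X^n)=n(a+b)$ and $I(M;Y^n)=n(a+e-d)$. Data processing gives $e\le b\le H(\widetilde X|X)$, and also $e\le H(Y|X)$. Hence

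$$e\le\min\{b,c\}. \tag{14}$$

Let $U_i=(M,X^{i-1})$. Since $(X^n,\widetilde X^n)$ is i.i.d., we have $U_i-\widetilde X_i-X_i$. The chain rule and removal of conditioning give

$$
\begin{aligned}
H(X^n|M)&=\textstyle\sum_iH(X_i|U_i), &
H(X^n|M,Y^n)&\le\textstyle\sum_iH(X_i|U_i,Y_i),\\
H(\widetilde X^n|M,X^n)&\le\textstyle\sum_iH(\widetilde X_i|U_i,X_i), &
H(Y^n|M,X^n)&\le\textstyle\sum_iH(Y_i|U_i,X_i).
\end{aligned}
$$

Select $i$ uniformly and include it in $U$. The selected triple has a law in $\mathcal Q_1$. Using only that the pairs $(X^n,\widetilde X^n)$ and $(X^n,Y^n)$ are i.i.d., we obtain

$$a=I(U;X),\quad d\ge I(U;X|Y),\quad b\ge I(U;\widetilde X|X),\quad e\ge I(U;Y|X).$$

By (14), the law is admissible and $b-e\ge[I(U;\widetilde X|X)-c]^+$. Substitution in (11)–(13) gives (7)–(9) up to $\delta'$. The cardinality bound and compactness let us take $\delta\to0$. ∎

For Corollary 1, the choice $U=\widetilde X$ is admissible for every $Q\in\mathcal Q_1$, and optimizing $Q$ gives $c+\mathrm{SI}$.

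Conversely, take an admissible law and redraw $Y$ from $P_{Y|UX}$, independently of $\widetilde X$ given $(U,X)$. This preserves admissibility and (7). As in the monotonicity of unique information [11],

$$I(X;Y|\widetilde X)\overset{(a)}\le I(X;Y|U,\widetilde X)\le I(X,\widetilde X;Y|U)\overset{(b)}=I(X;Y|U),$$

where $(a)$ uses $U-\widetilde X-X$ and $(b)$ uses the redrawing. Therefore

$$I(U;X)-I(U;X|Y)=I(X;Y)-I(X;Y|U)\le\mathrm{SI}.$$

The zero-storage statement follows by setting the right side of (9) to zero. ∎

### B. Converse for Theorem 2

A worst-case code must work under $Q^n$ for each $Q\in\mathcal Q_1$. Under this law, $U_i=(M,Y^{i-1},X_{i+1}^n)$ satisfies $U_i-\widetilde X_i-(X_i,Y_i)$, and

$$
\begin{aligned}
I(M;Y^n)&\le\textstyle\sum_iI(U_i;Y_i),\\
I(M;X^n)-I(M;Y^n)&\overset{(a)}=\textstyle\sum_i[I(U_i;X_i)-I(U_i;Y_i)],\\
I(M;\widetilde X^n)-I(M;Y^n)&=I(M;\widetilde X^n,X^n|Y^n)\\
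&\overset{(b)}\ge\textstyle\sum_iI(U_i;\widetilde X_i|Y_i)\\
&=\textstyle\sum_i[I(U_i;\widetilde X_i)-I(U_i;Y_i)].
\end{aligned}
$$

Here $(a)$ is the Csiszár sum identity [16], obtained by telescoping $I(M;Y^i,X_{i+1}^n)$. Step $(b)$ uses the chain rule in decreasing order of $i$ and memorylessness. Time sharing and (11)–(13) place the tuple in $\mathcal R(Q)$. ∎

### C. Proof of Theorem 3

Write bits as $\pm1$, and let

$$\phi(z)=1-H_b\Big(\frac{1+z}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}. \tag{15}$$

Under every $Q\in\mathcal Q_1$, the measurements are related by a BSC with crossover probability at most $p_{\rm e}+p_{\rm d}$. By Theorem 2, the test channel BSC$((1-z)/2)$ guarantees $R_s=\phi(\rho z)$ with $R_s+R_w=\phi(z)$. The ratio tends to $\rho^2$ as $z\to0$.

For deterministic encoders, the claim follows from (11), the bound $H(M)\le n(R_s+R_w+2\delta)$, and the next lemma.

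**Lemma 2.** *Under the assumptions of Theorem 3, there is an $\eta<\rho^2$ such that, for every $n$ and every function $M=f(\widetilde X^n)$, some coupling satisfies $I(M;Y^n)\le\eta H(M)$.*

*Proof.* We replace $\widetilde X_i$ by $(X_i,Y_i)$ one coordinate at a time. When the posterior bias of $\widetilde X_i$ is small, we attenuate it more than any memoryless BC can.

*Parameters.* Put

$$s(t)=\frac{1-2p_{\rm e}-p_{\rm d}t}{1-p_{\rm d}},\qquad D_t(z)=\phi(z)-p_{\rm d}\phi(tz)-(1-p_{\rm d})\phi(s(t)z).$$

For $t\in[1,2]$, we have $0<s(t)\le s(1)<1$. Fix a small $\tau$ with $0<\tau\le\min\{2p_{\rm d},\rho/2\}$, and let $t_\tau=1+\tau/(2p_{\rm d})$ and $\kappa=\rho-\tau$. The positive constants $k_j$ below depend only on $p_{\rm e}$ and $p_{\rm d}$.

By (15), $\phi(sz)\le s^2\phi(z)$ for $s\in[0,1]$. Also, $\phi(tz)/\phi(z)\to1$ as $t\to1$, uniformly on $0<|z|\le1/2$. Hence, for all sufficiently small $\tau$,

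$$D_1(z)\ge4k_0z^2\ \ (|z|\le1),\qquad D_{t_\tau}(z)\ge0\ \ (|z|\le\tfrac12). \tag{16}$$

We also need

$$\phi(\kappa z+\tau v)\le\kappa^2\phi(z)+k_3\tau^{4/3}|v|\qquad(|z|,|v|\le1). \tag{17}$$

To see this, note that $|\phi'(x)|\le k_1|x|$ on $[-\rho,\rho]$, and that (15) gives $\phi(\kappa z)\le\kappa^2\phi(z)-k_2z^4$. Therefore

$$\phi(\kappa z+\tau v)-\kappa^2\phi(z)\le k_1\tau|v||z|-k_2z^4+k_1\tau^2|v|.$$

The first two terms on the right have a positive sum only if $|z|\le(k_1\tau/k_2)^{1/3}$. This proves (17).

*Construction.* At stage $i=0,\dots,n$, we maintain a law of $(M,X^i,Y^i,\widetilde X_{i+1}^n)$ with two properties:

- (A) $(M,X^i,\widetilde X_{i+1}^n)$ has the law induced by the source and $f$;
- (B) $(X^i,Y^i,\widetilde X_{i+1}^n)\sim P^i_{XY}\times P_{\widetilde X}^{n-i}$.

Stage 0 is the law of $(f(\widetilde X^n),\widetilde X^n)$. Given stage $i-1$, set

$$V=(X^{i-1},Y^{i-1},\widetilde X_{i+1}^n),\qquad\mu_i=\mathbb E[\widetilde X_i|M,V].$$

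By (B), $\mathbb E[\mu_i|V]=0$. Every finitely supported zero-mean law is a mixture of zero-mean laws with at most two atoms. We can thus draw a label $T$, depending only on $(V,\mu_i)$, such that $\mu_i$ has such a law given $(V,T)$.

Let $B_i=1$ if one of these atoms exceeds $1/2$ in absolute value, and let $B_i=0$ otherwise. Take $t=1$ if $B_i=1$ and $t=t_\tau$ if $B_i=0$. Discard $\widetilde X_i$, and draw $(X_i,Y_i)$ given $(M,V,T)$ with probabilities

$$
\begin{cases}
\frac{p_{\rm d}}2\,(1+t\mu_ix), & y=-x,\\[2pt]
\frac{1-p_{\rm d}}2\,(1+s(t)\mu_ix), & y=x.
\end{cases} \tag{18}
$$

These are nonnegative and sum to one. The conditional mean of $X_i$ is $(1-2p_{\rm e})\mu_i$, exactly as if $\widetilde X_i$ had passed through an independent BSC$(p_{\rm e})$. This preserves (A).

Given $(V,T)$, the value of $t$ is fixed and $\mu_i$ has mean zero, so (18) averages to $P_{XY}$. This preserves (B). Moreover,

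$$\mathbb E[Y_i|M,V,T]=\kappa\mu_i+\tau\mu_iB_i. \tag{19}$$

After stage $n$, draw $\widetilde X^n$ from its original conditional law given $(M,X^n)$. By (A) and (B), the result is a coupling under which $M=f(\widetilde X^n)$. This is the step that needs a deterministic encoder.

*Total cost of large biases.* Let $\Phi_i=I(M;X^i,Y^i,\widetilde X_{i+1}^n)$ at stage $i$. Then

$$
\begin{aligned}
\Phi_{i-1}-\Phi_i&\overset{(a)}=I(M,V;\widetilde X_i)-I(M,V;X_i,Y_i)\\
&\overset{(b)}\ge\mathbb E[D_t(\mu_i)]\overset{(c)}\ge k_0\,\mathbb E[|\mu_i|B_i].
\end{aligned}
$$

Step $(a)$ uses (B). Step $(b)$ follows by adjoining $T$ in the second mutual information and evaluating (18). For $(c)$, use (16) and note that a zero-mean law with atoms $u>0>-u'$ has second moment $(u+u')/2$ times its first absolute moment. This factor exceeds $1/4$ when $B_i=1$.

Since $\Phi_0=H(M)$ and $\Phi_n\ge0$, we obtain

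$$\sum_i\mathbb E[|\mu_i|B_i]\le H(M)/k_0. \tag{20}$$

*Information at the decoder.* Let $U_i=(M,Y^{i-1},\widetilde X_{i+1}^n)$, which has the same law at stages $i-1$ and $i$. Apply (17) with $z=\mathbb E[\mu_i|U_i]$ and $v=\mathbb E[\mu_iB_i|U_i]$. By (19),

$$I(U_i;Y_i)\le\kappa^2I(U_i;\widetilde X_i)+k_3\tau^{4/3}\,\mathbb E[|\mu_i|B_i], \tag{21}$$

where $I(U_i;\widetilde X_i)$ is evaluated at stage $i-1$.

Write $\Sigma=\sum_iI(U_i;Y_i)$. Later stages preserve the law of $(M,Y^i)$, so $I(M;Y^n)\le\Sigma$. Telescoping $I(M;Y^i,\widetilde X_{i+1}^n)$ over the stages and using (B) gives

$$\sum_iI(U_i;\widetilde X_i)=\Sigma+H(M)-I(M;Y^n).$$

Summing (21) and applying (20), we find

$$(1-\kappa^2)I(M;Y^n)\le(1-\kappa^2)\Sigma\le\kappa^2\big(H(M)-I(M;Y^n)\big)+\frac{k_3}{k_0}\tau^{4/3}H(M).$$

Thus $I(M;Y^n)\le\eta H(M)$ with

$$\eta=(\rho-\tau)^2+\frac{k_3}{k_0}\tau^{4/3},$$

which is smaller than $\rho^2$ for sufficiently small $\tau$. ∎
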